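# The Simulation Cost of Optimizing Discontinuous Risk Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruin probabilities and other extended expected utilities are averages of discontinuous functions of a decision $x\in R^n$. We ask how many simulated scenarios are needed to find a $(\delta,\epsilon)$-stationary point, in the sense of Goldstein, of the exact risk function. Outcomes are assumed to be Lipschitz in $x$ and to fall within distance $h$ of the discontinuity with probability $O(h)$. No smoothness of densities or regularity of the risk function is required.

For weakly convex outcomes, as in ruin problems with smooth or concave reserves, we give a method whose number of scenarios is polynomial in $1/\delta$ and $1/\epsilon$ and independent of $n$. For a bounded piecewise Lipschitz utility of $m$ smooth outcomes, this number grows as $\sqrt m$. The method combines smoothing over one parameter with smoothing over a small subspace learned from nearly critical scenarios.

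For general Lipschitz outcomes, $O(\Delta\sqrt{n+\ln(1/\epsilon)}\,\delta^{-2}\epsilon^{-3})$ scenarios suffice, where $\Delta\ge\delta$ bounds the initial gap. This is optimal up to a logarithmic factor among one-pass methods with polynomially many simulator calls, provided $\epsilon$ is small, $n$ is large and $\Delta\le\min\{1,\delta/\epsilon\}$.

## 1 Introduction

Many decisions are judged by whether a random outcome crosses a threshold: reserves become negative, or a load exceeds a capacity. This leads to the problem

$$W(x)=c(x)+U(x)\longrightarrow\min_{x\in R^n},\qquad U(x)=\mathbf P\{g(x,\omega)>0\}.\tag{1}$$

Here $c$ is a known cost, possibly zero, and the outcome $g$ and its gradient are available through simulation. The gradient of the integrand in (1) vanishes almost surely, so it cannot guide a search.

Ermoliev and Norkin [12] proposed to smooth such functions over a parameter, for example the initial capital, rather than over all decision variables as in [13]. Thus $U$ is replaced by $U_h(x)=\mathbf P\{g(x,\omega)+h\eta>0\}$ with an independent scalar $\eta$. They showed that $U$ is Lipschitz and that $U_h\to U$ uniformly when outcomes are Lipschitz and do not concentrate near the threshold. To relate the stationary points of $U_h$ and $U$ they imposed a further regularity condition, and they gave no rate. Such a condition cannot simply be dropped.

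**Example 1.1** (False minima of parametric smoothing). Let $\vartheta$ be uniform on $[0,3]$, and let $g$ equal $x+\vartheta$ or $-(x+\vartheta)/2$, each with probability $1/2$. Then $U\equiv1/2$. For $\eta$ uniform on $[-1,1]$,

$$U_h'(x)=\frac1{4h}\mathbf P\{|x+\vartheta|<h\}-\frac1{8h}\mathbf P\{|x+\vartheta|<2h\}.$$

For $h\le1$ this gives $U_h'(h)=-1/24$ and $U_h'(2h)=0$. Take $c(x)=\frac1{48}\arctan x$. Then $c+U_h$ has a local minimum in $(h,2h)$. These minima tend to $0$, although $W$ is smooth and $W'(0)=1/48$.

Smoothing over all decision variables removes such minima, at a price that grows with $n$. We study when this price must be paid. Problems are normalized by Assumption A of Section 2, and $\Delta\ge\delta$ bounds the initial gap. Our results on finding a $(\delta,\epsilon)$-stationary point of $W$ are as follows.

1. **A dimension-free bound** (Theorem 5.1). If $g$ is weakly convex or weakly concave with modulus $\rho$, and $\nabla c$ is $\rho$-Lipschitz, then $O(\Delta(1+\rho\epsilon\delta)\delta^{-2}\epsilon^{-6})$ scenarios suffice. If instead $g$ is a Lipschitz function of $m$ smooth outcomes, the term $1$ becomes $\sqrt m$.
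2. **The general Lipschitz case** (Theorem 5.2). Without such structure, $O(\Delta\sqrt{n+\ln(1/\epsilon)}\,\delta^{-2}\epsilon^{-3})$ scenarios suffice.
3. **A matching lower bound** (Theorem 6.1). Let $\epsilon$ be small and $\Delta\le\min\{1,\delta/\epsilon\}$. Consider randomized methods with at most $Q$ simulator calls, where $Q\ge n\ge C\epsilon^{-6}\ln Q$. Those that never return to an earlier scenario need $\Omega(\Delta\sqrt{n/\ln Q}\,\delta^{-2}\epsilon^{-3})$ scenarios. With free reuse of scenarios, $\Omega(\sqrt{n/\ln Q}\,\delta^{-1}\epsilon^{-2})$ are still needed.

For expectations of *Lipschitz* integrands, this notion of stationarity was studied in [20]. The optimal cost there is of order $\Delta\delta^{-1}\epsilon^{-3}$ for $\epsilon\Delta\lesssim\delta$, with no dependence on $n$ (see [11], and [17] for exact gradients). Results 2 and 3 show that a single jump in the integrand multiplies this cost by about $\sqrt n/\delta$, even though the expectation stays Lipschitz. Result 1 shows that the ruin problems which motivated [12] escape the dependence on $n$.

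Approximations of the indicator in (1) have been analysed, for example, in [1], [10], [16], [19]. Rates for the exact probability are known when the model supplies more, such as a convex integral representation [4], or Malliavin weights and a Hölder gradient [18]. We know of no earlier dimension-free rate or matching bounds under the present assumptions.

Several of our tools are borrowed. Jin et al. [15] remove the shallow minima of a uniform approximation by Gaussian smoothing, and prove a dimension-dependent limit on the tolerable error. Perturbations adapted to a learned gradient subspace appear in [8], for a different purpose. Our outer procedure is a variant of those in [11], [20]. The lower bound uses the randomly rotated chains of [2], [7]. Chains with blocks of order $\epsilon^{-2}$ coordinates also appear in [17].

Section 2 gives the assumptions and examples. Section 3 defines stationarity and the simulation model. Section 4 contains the smoothing estimates, Section 5 the procedures, and Section 6 the lower bound.

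## 2 Risk functions and examples

### 2.1 Assumptions

Norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants, which may change from line to line.

**Assumption A.**

*(i) $g$ is jointly measurable and 1-Lipschitz in $x$;*

*(ii) $\mathbf P\{|g(x,\omega)|\le h\}\le h$ for all $x\in R^n$ and $h>0$;*

*(iii) $c$ is continuously differentiable and 1-Lipschitz, and $W(x^0)-\inf W\le\Delta$ at the initial point $x^0$.*

Since $|U(x)-U(x')|\le\mathbf P\{|g(x,\omega)|\le\|x-x'\|\}$, the function $U$ is 1-Lipschitz and $W$ is 2-Lipschitz.

The unit constants are a choice of scale. If the constants in (i), (ii), (iii) are $L_g$, $L_p$ and $L=L_gL_p$, pass to $L_pg(x/L,\omega)$ and $c(x/L)$. This replaces the accuracies $(\delta,\epsilon)$ by $(L\delta,\epsilon/L)$ and rescales the constant $\rho$ below.

The next assumption is used only for the dimension-free bound.

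**Assumption B.** *The gradient $\nabla c$ is $\rho$-Lipschitz. There is a measurable family of subspaces $\Lambda(x,\omega)\subseteq R^n$ of dimension at most $m$, $m\ge1$, such that for every $\omega$, almost every $x$ and all $y$,*

$$g(x+y,\omega)\ge g(x,\omega)-\|\Pi_{\Lambda(x,\omega)}y\|-\rho\|y\|^2.\tag{2}$$

*Alternatively, (2) may hold throughout with $-g$ in place of $g$.*

Applying (2) to small vectors $\pm y\perp\Lambda$ shows that $\nabla g\in\Lambda$ almost everywhere.

### 2.2 Risk process and chance constraints

Let $R_1(x),\dots,R_T(x)$ be the random reserves of an insurer, each 1-Lipschitz in $x$. The probability of ruin has the form (1) with

$$g(x,\omega)=\max_{1\le t\le T}(-R_t(x)).$$

The same formula describes the violation of a joint chance constraint.

Suppose every $R_t(x)-\rho\|x\|^2$ is concave. This holds for concave reserves and for reserves with $2\rho$-Lipschitz gradients. Then $g+\rho\|x\|^2$ is convex, that is, $g$ is weakly convex. Hence (2) holds with $\Lambda=\mathrm{span}\{\nabla g\}$, and $m=1$ for every horizon $T$.

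Assumption P(ii) of [12] gives $\mathbf P\{|R_t(x)|\le h\}\le Lh$, and so A(ii) with constant $TL$. If all reserves contain a common additive term, independent of the rest and with density at most $L$, the constant is $2L$. Our bound depends on $n$ and $T$ only through the constants in the assumptions.

The partial expected profit is covered in the same way. If $R_T\le1$ and $\vartheta$ is independent and uniform on $[0,1]$, then

$$\mathbf ER_T(x)\mathbf 1\{g\le0\}=1-\mathbf P\{\max(g,\vartheta-R_T(x))>0\},$$

and again $m=1$.

### 2.3 Discontinuous utility functions

Problem (1) also contains the bounded extended expected utilities of the type considered in [12, Proposition 3.2].

**Proposition 2.1** (Reduction to a probability function). *Assume that*

*(i) $u:R^m\to[0,1]$ is Borel and is $L_u$-Lipschitz, $L_u>0$, on every ball that misses a nonempty closed set $\mathcal D$;*

*(ii) $f(\cdot,\omega):R^n\to R^m$ is 1-Lipschitz;*

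*(iii) $\mathbf P\{\mathrm{dist}(f(x,\omega),\mathcal D)\le h\}\le L_{\mathcal D}h$ for all $x$ and $h>0$.*

*Then $\mathbf Eu(f(x,\omega))=\mathbf P\{g>0\}$ for a 1-Lipschitz outcome $g$ with $\mathbf P\{|g|\le h\}\le(L_{\mathcal D}+2L_u)h$. If the Jacobian of $f$ is $2\rho$-Lipschitz, then (2) holds with $\Lambda$ equal to its row space.*

**Proof.** Add to the scenario an independent $\vartheta$, uniform on $[0,1]$. Let $\varphi(y)$ be the number $(u(y)-\vartheta)/L_u$ truncated to the interval $[-\mathrm{dist}(y,\mathcal D),\mathrm{dist}(y,\mathcal D)]$.

The function $\varphi$ is 1-Lipschitz along segments that miss $\mathcal D$. If $[y,y']$ meets $\mathcal D$, then

$$|\varphi(y)-\varphi(y')|\le\mathrm{dist}(y,\mathcal D)+\mathrm{dist}(y',\mathcal D)\le\|y-y'\|.$$

So $g=\varphi\circ f$ is 1-Lipschitz. Almost surely $f\notin\mathcal D$, and then $g>0$ exactly when $\vartheta<u(f)$. The event $|g|\le h$ requires $\mathrm{dist}(f,\mathcal D)\le h$ or $|u(f)-\vartheta|\le L_uh$. Finally, $\|f(x+y)-f(x)\|\le\|\Pi_\Lambda y\|+\rho\|y\|^2$ gives (2). □

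## 3 Approximate optimality conditions

Let $\partial W$ denote Clarke's subdifferential [9].

**Definition 3.1** ([14], [20]). Put

$$\partial_\delta W(x)=\mathrm{co}\bigcup_{\|z-x\|\le\delta}\partial W(z),\qquad s_\delta(x)=\mathrm{dist}(0,\partial_\delta W(x)).$$

A point $x$ is *$(\delta,\epsilon)$-stationary* if $s_\delta(x)\le\epsilon$.

Limits of such points as $\delta,\epsilon\to0$ satisfy $0\in\partial W(x)$. Note that $s_\delta\le2$. From now on $0<\epsilon\le1$ and $0<\delta\le\min\{1,\Delta\}$.

**Proposition 3.1** (Common descent direction).

*(i) There is a vector $v(x)$ with $\|v(x)\|\le1$ such that $\langle a,v(x)\rangle\le-s_\delta(x)$ for all $a\in\partial_\delta W(x)$. If $t\ge0$ and both $z$ and $z+tv(x)$ lie within $\delta$ of $x$, then*

$$W(z+tv(x))\le W(z)-t\,s_\delta(x).$$

*(ii) If $\|v\|\le1$ and $\langle\nabla W(z),v\rangle\le-\gamma$ for almost all $z$ with $\|z-x\|<2\delta$, then $s_\delta(x)\ge\gamma$.*

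**Proof.** Let $a^*$ be the shortest vector of the compact convex set $\partial_\delta W(x)$. Take $v(x)=-a^*/\|a^*\|$, or $v(x)=0$ if $a^*=0$. The mean value theorem [9, Theorem 2.3.7] gives (i). Part (ii) follows from the description of $\partial W$ by limits of gradients [9, Theorem 2.5.1]. □

**Definition 3.2.** A *method* is a randomized measurable rule that makes calls of two kinds. It may draw a new independent scenario $\omega$. It may also evaluate a drawn scenario at a point $x$ of its choice, receiving $g(x,\omega)$, the gradient when it exists, and, under Assumption B, the subspace $\Lambda(x,\omega)$. A method is *one-pass* if it evaluates only the most recent scenario, possibly many times.

## 4 Stochastic smoothing

### 4.1 Smoothing over a parameter

Fix $\sigma\in(0,1]$ and put $h=\epsilon\sigma$. For $\eta$ uniform on $[-1,1]$, let $u_h(t)=\mathbf P\{t+h\eta>0\}$, so that $U_h(x)=\mathbf Eu_h(g(x,\omega))$. Almost everywhere the gradient of $u_h(g(\cdot,\omega))$ is

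$$a_h(x,\omega)=\frac1{2h}\mathbf 1\{|g(x,\omega)|<h\}\nabla g(x,\omega).$$

We set $a_h=0$ where $\nabla g$ does not exist. By A(ii),

$$|U_h-U|\le h,\qquad\mathbf E\|a_h(x,\omega)\|^2\le\frac1{4h}.\tag{3}$$

Below, the argument is perturbed by a random vector that has a density. The resulting convolutions are continuously differentiable, and their gradients are obtained by differentiating under the expectation.

### 4.2 Smoothing over a subspace

Let $\zeta$ be uniform in the unit ball of $R^n$ and $Z$ standard normal in $R^n$, with $\zeta,Z,\omega$ independent. For a subspace $S$, put

$$z=w+\sigma\zeta+\sigma\Pi_SZ,\qquad V_S(w)=\mathbf E(c+U_h)(z),\qquad\kappa_S=\sigma(1+\sqrt{\dim S}).\tag{4}$$

Then

$$\nabla V_S(w)=\mathbf E[\nabla c(z)+a_h(z,\omega)],\qquad\sup|V_S-W|\le3\kappa_S.\tag{5}$$

We measure how close a scenario is to the threshold by

$$\pi(z,\omega)=\min\{1,(h/|g(z,\omega)|)^{3/2}\}.$$

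For every $z$, A(ii) gives

$$\mathbf E_\omega\pi(z,\omega)\le\int_0^1hs^{-2/3}\,ds=3h.\tag{6}$$

The next proposition is the main estimate. A descent direction of $W$ remains one for $V_S$ unless nearly critical scenarios are sensitive to its component outside $S$.

**Proposition 4.1** (Preservation of descent). *Let Assumptions A and B hold, and let $\|w-x\|\le\delta/2$. Write $v=v(x)=v'+v''$ with $v'=\Pi_Sv$, and put $\beta=\|\Pi_{\Lambda(z,\omega)}v''\|$. Then*

$$\langle\nabla V_S(w),v\rangle\le-s_\delta(x)+C\left(\epsilon+\rho\sigma+\frac{\kappa_S}\delta+\frac{\mathbf E[\pi\beta^2]}{\epsilon h}\right).\tag{7}$$

**Proof.** Replacing $(g,c,v)$ by $(-g,-c,-v)$ turns $W$ and $V_S$ into $1-W$ and $1-V_S$, and leaves (7) unchanged. The bound $\Delta$ is not used in this proof. We may therefore assume (2) for $g$ itself.

Put $e=\mathbf E[\pi\beta^2]/(\epsilon h)$. By (5),

$$\langle\nabla V_S(w),v\rangle=\mathbf E\langle\nabla c(z),v\rangle+\mathbf E\langle a_h,v''\rangle+\mathbf E\langle a_h,v'\rangle.\tag{8}$$

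Since $\nabla g\in\Lambda$, and $\pi=1$ when $|g|<h$, (6) gives

$$\mathbf E\langle a_h,v''\rangle\le\frac{\mathbf E[\pi\beta]}{2h}\le\frac{\mathbf E[\pi(\epsilon+\beta^2/\epsilon)]}{4h}\le\epsilon+e.\tag{9}$$

We turn to the last term of (8). The matrix $\Pi_S-v'v'^{\mathsf T}$ is positive semidefinite. Hence we can represent $z=\bar z+\sigma Yv'$, where $Y$ is a standard normal scalar independent of $\bar z$, and $\mathbf E\|\bar z-w\|\le\kappa_S$. Define

$$z^-=\bar z-\sigma Yv',\qquad z^+=z^-+2\sigma Yv=z+2\sigma Yv''.$$

Differentiating the normal density, and then using (3) and the symmetry of $Y$, we get

$$\begin{aligned}\mathbf E\langle a_h,v'\rangle&=\frac d{dt}\mathbf EU_h(z+tv')\Big|_{t=0}=\frac1\sigma\mathbf E[YU_h(z)]\\&\le\epsilon+\frac1\sigma\mathbf E\big[Y_+(U(z)-U(z^-))\big].\end{aligned}\tag{10}$$

For $Y>0$ we estimate the three terms of

$$U(z)-U(z^-)=[W(z^+)-W(z^-)]-[c(z^+)-c(z^-)]+[U(z)-U(z^+)].$$

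*First term.* The indicator that $z^-$ or $z^+$ is farther than $\delta$ from $x$ is at most $2(\|\bar z-w\|+2\sigma Y)/\delta$. Proposition 3.1(i) and the Lipschitz bound on $W$ give

$$W(z^+)-W(z^-)\le2\sigma Y\Big(-s_\delta(x)+\frac8\delta(\|\bar z-w\|+2\sigma Y)\Big).$$

Since $2\mathbf EY_+^2=1$,

$$\frac1\sigma\mathbf E\big[Y_+(W(z^+)-W(z^-))\big]\le-s_\delta(x)+C\kappa_S/\delta.\tag{11}$$

*Second term.* The segment $[z^-,z^+]$ lies within $2\sigma Y$ of $\bar z$. Therefore

$$c(z^+)-c(z^-)\ge2\sigma Y\big(\langle\nabla c(\bar z),v\rangle-2\rho\sigma Y\big).$$

Since also $\mathbf E\|\nabla c(z)-\nabla c(\bar z)\|\le\rho\sigma$,

$$-\frac1\sigma\mathbf E\big[Y_+(c(z^+)-c(z^-))\big]\le-\mathbf E\langle\nabla c(z),v\rangle+C\rho\sigma.\tag{12}$$

*Third term.* Write $g=g(z,\omega)$. By (2),

$$U(z)-U(z^+)\le\mathbf P_\omega\{g>0\ge g(z^+,\omega)\}\le\mathbf P_\omega\{0<g\le2\sigma Y\beta+4\rho\sigma^2Y^2\}.$$

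The last event implies $g\le h$, or $g\le8\rho\sigma^2Y^2$, or $h<g\le4\sigma Y\beta$. In the third case,

$$1\le(4\sigma Y\beta/g)^{3/2}=8\pi(Y\beta/\epsilon)^{3/2}.$$

Young's inequality gives $Y^{5/2}(\beta/\epsilon)^{3/2}\le Y^{10}+\beta^2/\epsilon^2$. Applying A(ii) and (6) conditionally on $(\bar z,Y)$, we obtain

$$\begin{aligned}\frac1\sigma\mathbf E\big[Y_+(U(z)-U(z^+))\big]&\le C(\epsilon+\rho\sigma)+\frac8\sigma\Big(3h\,\mathbf EY^{10}+\frac{\mathbf E[\pi\beta^2]}{\epsilon^2}\Big)\\&\le C(\epsilon+\rho\sigma+e).\end{aligned}\tag{13}$$

Substituting (9)–(13) into (8) proves (7). □

### 4.3 Smoothing over all decision variables

Without Assumption B we use

$$V(w)=\mathbf E(c+U_h)(w+\sigma Z).\tag{14}$$

We reduce the second moment in (3) by evaluating nearly critical scenarios repeatedly. A related allocation of effort is used in nested risk estimation [6].

Draw $\omega$ and independent standard normal vectors $Z_0,\dots,Z_{k_0}$, where $k_0=\lceil\epsilon^{-2}\rceil$. Let $\chi=1$ with probability

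$$\pi_0=\big(1+g(w+\sigma Z_0,\omega)^2/\sigma^2\big)^{-1},$$

and $\chi=0$ otherwise. Put

$$\xi=\nabla c(w+\sigma Z_0)+\frac\chi{\pi_0k_0}\sum_{l=1}^{k_0}a_h(w+\sigma Z_l,\omega).\tag{15}$$

The sum is computed only if $\chi=1$.

We use two standard facts [5, Theorems 3.20 and 5.6]. For every 1-Lipschitz function $G$ and $t\ge0$,

$$\mathrm{Var}\,G(Z)\le1,\qquad\mathbf P\{G(Z)-\mathbf EG(Z)\ge t\}\le e^{-t^2/2}.\tag{16}$$

**Proposition 4.2** (Splitting estimator). *Under Assumption A, $\mathbf E\xi=\nabla V(w)$ and $\mathbf E\|\xi\|^2\le C/\sigma$. The expected number of evaluations is at most $1+4\sigma/\epsilon^2$.*

**Proof.** Unbiasedness follows by averaging first over $\chi$. By A(ii), $\mathbf E\pi_0\le\int_0^1\sigma s^{-1/2}ds=2\sigma$, which gives the number of evaluations.

For fixed $\omega$, the function $G(Z)=g(w+\sigma Z,\omega)/\sigma$ is 1-Lipschitz. Denote its mean by $\bar G=\bar G(\omega)$. By (16), $\mathbf P_Z\{|G-\bar G|\le2\}\ge3/4$. Hence for $t\ge1$,

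$$\mathbf P\{|\bar G|\le t\}\le\tfrac43\mathbf P\{|G|\le t+2\}\le4\sigma t.\tag{17}$$

Put $F(Z)=u_h(\sigma G(Z))-\mathbf 1\{\bar G>0\}$ and $p(\omega)=\mathbf P_Z\{F\ne0\}$. Since $h\le\sigma$, (16) gives

$$p(\omega)\le2\exp\big(-(|\bar G|-1)_+^2/2\big).$$

Gaussian integration by parts gives $\mathbf E_Za_h(w+\sigma Z,\omega)=\sigma^{-1}\mathbf E_Z[FZ]$. By the Cauchy–Schwarz inequality in each unit direction, this vector has squared norm at most $p/\sigma^2$. Also $\mathbf E_Z\|a_h\|^2\le p/(4h^2)$. Thus, given $\omega$, the average of the $k_0$ terms in (15) has second moment at most $2p/\sigma^2$.

Given $\omega$, this average is independent of $\chi/\pi_0$, whose second moment is $1+\mathbf E_ZG^2\le2+\bar G^2$. By (17),

$$\mathbf E\|\xi\|^2\le2+\frac4{\sigma^2}\mathbf E[(2+\bar G^2)p]\le2+\frac C\sigma\sum_{l\ge1}l^3e^{-(l-2)_+^2/2}\le\frac C\sigma.\qquad\square$$

## 5 Stochastic optimization procedures

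### 5.1 The basic procedure

Let $\nu\in(0,1]$, $M=\lceil1/(\nu\epsilon^2)\rceil$ and $N_0=\lceil\Delta/(\epsilon\delta)\rceil$. Each of $N_0$ stages seeks a descent direction by online gradient descent [21].

*Step* 0: set $i=0$.

*Step* 1: set $x=x^i$ and $d_1=0$. For $t=1,\dots,M$, draw $\theta_t$ uniformly from $[0,1]$ and compute a quasigradient $\xi_t$ at $w_t=x+\frac\delta2\theta_td_t$. Let $d_{t+1}$ be the projection of $d_t-\epsilon\nu\xi_t$ onto the unit ball.

*Step* 2: draw $t^*$ uniformly from $\{1,\dots,M\}$, set $x^{i+1}=x+\frac\delta2d_{t^*}$, and increase $i$ by one. If $i<N_0$, go to Step 1.

*Step* 3: return $\hat x$, drawn uniformly from $x^0,\dots,x^{N_0-1}$.

The point $x$ stays fixed during a stage. This allows the smoothing to change at every step, while its error is paid only once per stage.

**Proposition 5.1** (Descent with changing approximations). *Let Assumption A hold, and let $V$ be a fixed continuous function with $\sup|V-W|\le\delta$. Assume that in each stage, conditionally on the past at its start, there are continuously differentiable functions $V_t$, determined before step $t$, such that*

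*(i) $\xi_t$ has conditional mean $\nabla V_t(w_t)$ given the earlier steps and $\theta_t$, and $\mathbf E\|\xi_t\|^2\le C/\nu$;*

*(ii) $\mathbf E\sup|V_t-V|\le C\epsilon\delta$;*

*(iii) $\frac1M\sum_t\mathbf E\langle\nabla V_t(w_t),v(x)\rangle\le-s_\delta(x)+C\epsilon$.*

*Then $\mathbf Es_\delta(\hat x)\le C\epsilon$.*

**Proof.** Fix a stage and put $v=v(x)$. Projection is nonexpansive, so

$$\|d_{t+1}-v\|^2\le\|d_t-v\|^2-2\epsilon\nu\langle\xi_t,d_t-v\rangle+\epsilon^2\nu^2\|\xi_t\|^2.$$

Summing and using (i) and (iii), we get

$$\frac1M\sum_t\mathbf E\langle\xi_t,d_t\rangle\le\frac1M\sum_t\mathbf E\langle\xi_t,v\rangle+\frac1{2\epsilon\nu M}+C\epsilon\le-s_\delta(x)+C\epsilon.$$

Integration over $\theta_t$ gives

$$\tfrac\delta2\mathbf E\langle\xi_t,d_t\rangle=\mathbf E\big[V_t(x+\tfrac\delta2d_t)-V_t(x)\big].$$

By (ii), therefore,

$$\mathbf EV(x^{i+1})-V(x^i)\le\tfrac\delta2\big(-s_\delta(x^i)+C\epsilon\big).$$

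Since $V(x^0)-\inf V\le\Delta+2\delta\le3\Delta$, summation over the stages gives $\mathbf Es_\delta(\hat x)\le6\Delta/(\delta N_0)+C\epsilon\le C\epsilon$. □

### 5.2 Learning the subspace

Under Assumption B, choose

$$\sigma=\frac{\epsilon^2\delta}{\sqrt m+\rho\epsilon\delta},\qquad\nu=h=\epsilon\sigma.$$

Start every stage with $S_1=\{0\}$. At step $t$, draw $z_t$ by (4) with $w=w_t$ and $S=S_t$, draw a new scenario $\omega_t$, and put

$$\xi_t=\nabla c(z_t)+a_h(z_t,\omega_t),$$

$$S_{t+1}=\begin{cases}S_t+\Lambda(z_t,\omega_t)&\text{with probability }\pi_t=\pi(z_t,\omega_t),\\S_t&\text{otherwise.}\end{cases}\tag{18}$$

For a risk process, $a_h$ is the quasigradient of [12, Section 4.1] with a uniform kernel. Rule (18) stores the gradients of the lowest reserve on trajectories that were barely ruined or barely solvent. Later decisions are perturbed along these stored directions.

**Theorem 5.1** (Dimension-free complexity). *Let Assumptions A and B hold, $0<\epsilon\le1$ and $0<\delta\le\min\{1,\Delta\}$. The procedure with rule (18) returns a point with $\mathbf Es_\delta(\hat x)\le C\epsilon$. It uses at most*

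$$\frac{4\Delta(\sqrt m+\rho\epsilon\delta)}{\delta^2\epsilon^6}$$

*scenarios and evaluates each once.*

**Proof.** The number of scenarios is $N_0M\le4\Delta/(\delta\epsilon^3h)$, as stated. We apply Proposition 5.1 with $V=W$ and $V_t=V_{S_t}$. Condition (i) follows from (3) and (5).

By (6), $\mathbf E\dim S_t\le3mhM\le6m/\epsilon^2$. Hence

$$\mathbf E\kappa_{S_t}\le\sigma(1+\sqrt{6m}/\epsilon)\le4\epsilon\delta.\tag{19}$$

Together with (5), this proves (ii).

For (iii), put $v''_t=v(x)-\Pi_{S_t}v(x)$ and $\beta_t=\|\Pi_{\Lambda(z_t,\omega_t)}v''_t\|$. When the first alternative in (18) occurs,

$$\|v''_t\|^2-\|v''_{t+1}\|^2=\|\Pi_{S_{t+1}}v''_t\|^2\ge\beta_t^2.$$

Otherwise $v''_{t+1}=v''_t$. Since $\|v''_1\|\le1$, it follows that

$$\sum_{t=1}^M\mathbf E[\pi_t\beta_t^2]\le1.$$

Apply (7) conditionally on $(S_t,w_t)$ and average over $t$. The last error term contributes at most $1/(M\epsilon h)\le\epsilon$. The others are bounded by (19) and $\rho\sigma\le\epsilon$. □

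### 5.3 General Lipschitz outcomes

Now choose

$$\nu=\sigma=\frac\delta{6\sqrt{n+\ln(1/\epsilon)}},\qquad h=\epsilon\sigma,$$

and compute $\xi_t$ by (15) at $w_t$, using a new scenario at each step.

**Theorem 5.2** (Complexity for Lipschitz outcomes). *Let Assumption A hold, $0<\epsilon\le1$ and $0<\delta\le\min\{1,\Delta\}$. This one-pass procedure returns a point with $\mathbf Es_\delta(\hat x)\le C\epsilon$. It uses at most*

$$\frac{24\Delta\sqrt{n+\ln(1/\epsilon)}}{\delta^2\epsilon^3}$$

*scenarios. Each is evaluated at most $1+\lceil\epsilon^{-2}\rceil$ times, and at most $1+\delta/(\epsilon^2\sqrt n)$ times on average.*

**Proof.** We apply Proposition 5.1 with $V_t=V$ given by (14). We have $|V-W|\le h+2\sigma\sqrt n\le\delta$, and (ii) is trivial. Proposition 4.2 gives (i) and the evaluation counts.

By (16), $\mathbf P\{\sigma\|Z\|>\delta/2\}\le\epsilon$. Let $\|w-x\|\le\delta/2$ and $v=v(x)$. Proposition 3.1(i) and (3) give

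$$\begin{aligned}\langle\nabla V(w),v\rangle&=\mathbf E\langle\nabla W(w+\sigma Z),v\rangle+\frac1\sigma\mathbf E\big[(U_h-U)(w+\sigma Z)\langle Z,v\rangle\big]\\&\le-s_\delta(x)+5\epsilon.\end{aligned}$$

This proves (iii). □

In both theorems, running the procedure with $\epsilon/C$ in place of $\epsilon$ gives $\mathbf Es_\delta(\hat x)\le\epsilon$ at the same order of cost.

## 6 Lower bound

**Theorem 6.1** (The cost of a discontinuity). *There is an absolute constant $C_0$ with the following property. Assume that*

*(i) $0<\epsilon\le1/C_0$ and $0<\delta\le\Delta\le\min\{1,\delta/\epsilon\}$;*

*(ii) $Q\ge n\ge C_0\epsilon^{-6}\ln Q$;*

*(iii) a method makes at most $Q$ calls and draws at most $N\le Q$ scenarios, where*

$$N\le\frac{\Delta\sqrt{n/\ln Q}}{C_0\delta^2\epsilon^3}\ \text{ and the method is one-pass,}\qquad\text{or}\qquad N\le\frac{\sqrt{n/\ln Q}}{C_0\delta\epsilon^2}.$$

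*Then there is a problem satisfying Assumption A, with $x^0=0$, on which the output of the method satisfies $\mathbf P\{s_\delta(\hat x)\ge4\epsilon\}\ge1/2$.*

Thus, in the range (i)–(ii), Theorem 5.2 is optimal among one-pass methods up to a factor of order $\sqrt{\ln Q}$.

The objective constructed below decreases along a chain of hidden directions. At any point the method is likely to reach, the undiscovered directions change the objective very little. Their whole effect can therefore be assigned to scenarios of total probability about $\delta\sqrt{\ln Q/n}$. Each such scenario discloses one direction, and each link of the chain requires of order $\epsilon^{-2}$ of them.

### 6.1 The risk function

Notation in this section is independent of Sections 4 and 5. Put

$$k=\lfloor(128\epsilon)^{-2}\rfloor,\qquad\mu=\frac1{8\sqrt k},\qquad J=\Big\lfloor\frac{10^{-8}\Delta}{\epsilon\delta}\Big\rfloor,$$

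$$\ell=1000\delta,\qquad b=\frac\ell{\sqrt k},\qquad\alpha=4\sqrt{\frac{\ln Q}n},\qquad\sigma=16\alpha\delta.$$

For large $C_0$, conditions (i) and (ii) give $16\epsilon\le\mu\le17\epsilon$ and

$$1\le J\le k,\quad Jk\le n/2,\quad\alpha k^{3/2}\le10^{-4},\quad\mu\sqrt J\le0.01,\quad\mu\ell J\le0.01\Delta.\tag{20}$$

Take orthonormal vectors $e_{ij}$, $1\le i\le J$, $1\le j\le k$, and write $x_{ij}=\langle x,e_{ij}\rangle$. The pairs with the same $i$ form *block* $i$. Let $K=\{\sum t_{ij}e_{ij}:0\le t_{ij}\le2b\}$, let $d_K$ be the distance to $K$, and define

$$r(x)=\min_{t\in K}\Big\{\sqrt{\|x-t\|^2+\delta^2}+\alpha\sum_{i,j}t_{ij}\Big\}.\tag{21}$$

This function is convex and 1-Lipschitz. We have $r(0)=\delta$ and, by (20), $\max\{\delta,d_K\}\le r\le d_K+2\delta$.

At a point $z$ of differentiability, $\nabla r(z)=(z-t)/\sqrt{\|z-t\|^2+\delta^2}$, where $t$ is a minimizer in (21). It follows that

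$$\langle\nabla r(z),e_{ij}\rangle\le\alpha\quad\text{whenever }z_{ij}\le2b.\tag{22}$$

Indeed, for $t_{ij}<2b$ this is the optimality condition in $t_{ij}$, and for $t_{ij}=2b$ the left side is nonpositive.

Let $\psi(t)=\min\{1,(4t-1)_+\}$, and let $[t]_\sigma$ be the truncation of $t$ to $[-\sigma,\sigma]$. Define the following functions of $x$, with $q_0=1$:

$$\tau=\alpha(r-16\delta)_+,\qquad y_{ij}=\mathrm{sign}(x_{ij})\big(\min\{|x_{ij}|,b\}-\tau\big)_+,\qquad q_i=\frac1{kb}\sum_jy_{ij},$$

$$H=\sum_{i=1}^J\psi(q_{i-1})(1+q_i),\qquad\lambda_i=\psi(q_{i-1})\Big(1-\psi\big(2\max_{l\ge i}q_l\big)\Big),$$

$$D_j=\sum_{i=1}^J\lambda_i[y_{ij}]_\sigma,\qquad D=\frac1{\sqrt k}\sum_{j=1}^kD_j.$$

With $p=\sigma/4$, put

$$\Phi(x)=\frac{4\mu}{1-p}\Big(r(x)-\sqrt{\|x\|^2+\delta^2}-\ell H(x)+D(x)\Big).$$

A scenario consists of a label $j\in\{0,\dots,k\}$ and an independent $\vartheta$, uniform on $[-2,2]$. Label $0$ has probability $1-p$. Each other label has probability $p/k$, and such scenarios are called *rare*. Set

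$$g(x,\omega)=\begin{cases}\Phi(x)-\vartheta,&j=0,\\-D_j(x)/2-\sigma\vartheta/4,&j\ge1,\end{cases}\qquad c(x)=\mu\sqrt{\|x\|^2+\delta^2}.\tag{23}$$

**Proposition 6.1** (Admissibility). *Problem (23) satisfies Assumption A with $x^0=0$, and $W=\frac12+\mu(r-\ell H)$.*

**Proof.** The vector $(y_{ij})$ is Lipschitz in $x$ with constant $1+\alpha\sqrt{Jk}\le1.1$. So is the vector with entries $\ell q_i=k^{-1/2}\sum_jy_{ij}$.

On $[-1,1]^J$, the function $H$ is nondecreasing and 9-Lipschitz in each $q_i$. Hence $\ell H$ is $10\sqrt J$-Lipschitz in $x$. Also $0\le H\le2J$.

If $\lambda_i\ne0$, then $q_{i-1}>1/4$ and $q_l<1/4$ for all $l\ge i$. So at each point at most one $\lambda_i$ is nonzero, and $|D_j|\le\sigma$, $|D|\le\sigma\sqrt k\le\delta$. Each $\lambda_i$ is $14/\ell$-Lipschitz, and therefore

$$\sum_i|\lambda_i(x)-\lambda_i(x')|\le28\|x-x'\|/\ell.$$

Thus $D_j$ and $D$ are Lipschitz with constant at most $1.1+28\sigma\sqrt k/\ell\le2$.

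We also have $|r-\sqrt{\|x\|^2+\delta^2}|\le\max_{t\in K}\|t\|=2\ell\sqrt J$. By (20), $\Phi$ has Lipschitz constant at most $70\mu\sqrt J\le1$, and $|\Phi|\le25\mu\ell J\le1$. This proves A(i).

The density of $g(x,\cdot)$ is at most $1/4+p/\sigma=1/2$, which gives A(ii). Finally,

$$U=\frac12+\frac{(1-p)\Phi}4-\frac p{2\sigma k}\sum_jD_j=\frac12+\mu\Big(r-\sqrt{\|x\|^2+\delta^2}-\ell H\Big).$$

This gives the formula for $W$, and $W(0)-\inf W\le2\mu\ell J\le\Delta$. □

**Proposition 6.2** (No early stationary points). *If $q_J(x)<0.6$, then $s_\delta(x)\ge\mu/4\ge4\epsilon$.*

**Proof.** Consider points $z$ with $\|z-x\|<2\delta$ at which $r$ and $H$ are differentiable. By Proposition 3.1(ii), it suffices to find one $v$, $\|v\|\le1$, along which $r-\ell H$ has derivative at most $-1/4$ at all these points.

*Case 1: $d_K(x)<12\delta$.* Then $\tau=0$ on the ball. Let $i\ge1$ be the first index with $q_i(x)<0.6$. On the ball $q_{i-1}>1/2$, so $\psi(q_{i-1})=1$.

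The Cauchy–Schwarz inequality gives $\frac1{kb}\sum_j(-x_{ij})_+\le d_K(x)/\ell<0.012$. Hence at most $0.68k$ indices $j$ have $x_{ij}>0.9b$, and at most $0.02k$ have $x_{ij}<-0.9b$. So $\Gamma=\{j:|x_{ij}|\le0.9b\}$ has at least $0.3k$ elements. Take $v=k^{-1/2}\sum_{j\in\Gamma}e_{ij}$.

At each $z$, all but at most $(2\delta)^2/(0.1b)^2=0.0004k$ indices in $\Gamma$ have $|z_{ij}|<b$. The derivative of $\ell q_i$ along $v$ is therefore at least $0.29$, and the other $q_l$ do not change. Hence the derivative of $\ell H$ is at least $0.29$. Using (22), and the Cauchy–Schwarz inequality for the exceptional indices, the derivative of $r$ is at most $\alpha\sqrt k+0.02<0.03$.

*Case 2: $d_K(x)\ge12\delta$.* Take $v=(\Pi_Kx-x)/d_K(x)$. By convexity,

$$\langle\nabla r(z),v\rangle\le\frac{r(z+d_K(x)v)-r(z)}{d_K(x)}\le\frac{4\delta-(d_K(x)-2\delta)}{d_K(x)}\le-\frac12.$$

Each $y_{ij}$ is nondecreasing in its coordinate, and does not depend on that coordinate above $b$. We have $v_{ij}<0$ only if $x_{ij}>2b$. At most $(2\delta/b)^2=4\cdot10^{-6}k$ of these pairs have $z_{ij}\le b$, so their values $|v_{ij}|$ sum to at most $0.002\sqrt k$. The threshold $\tau$ changes at rate at most $\alpha$. Thus $\ell H$ decreases along $v$ at rate at most

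$$9k^{-1/2}\big(0.002\sqrt k+\alpha Jk\big)<0.02.\qquad\square$$

### 6.2 Information contained in a scenario

Let $1\le I\le J$. Consider a set $\mathcal A$ of *disclosed* pairs consisting of all blocks before $I$, at most $k/10$ pairs of block $I$, and nothing else. Let $x^{\mathcal A}$ be the component of $x$ orthogonal to the disclosed vectors. Call $x$ *typical* if

$$|x_{ij}|<\alpha\sqrt{\|x^{\mathcal A}\|^2+\delta^2}\quad\text{for all }(i,j)\notin\mathcal A.$$

The typical points form an open set. Define $g_{\mathcal A}$ by the same formulas as $g$, but with $t_{ij}=0$ in (21) and $y_{ij}=0$ for all undisclosed pairs. It depends only on the disclosed vectors.

**Proposition 6.3** (Hidden directions). *At a typical point, $q_J\le1/8$. Moreover, $g=g_{\mathcal A}$ there for label $0$ and for every label $j$ with $(I,j)\in\mathcal A$.*

**Proof.** Split $t\in K$ into its disclosed part $t'$ and undisclosed part $t''$. Put $s=\sqrt{\|x-t'\|^2+\delta^2}$, so that $s\ge\sqrt{\|x^{\mathcal A}\|^2+\delta^2}$. By convexity and typicality,

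$$\sqrt{\|x-t\|^2+\delta^2}\ge s-\frac{\langle x,t''\rangle}s\ge s-\alpha\sum t''_{ij}.$$

So the minimum in (21) is attained with $t''=0$. Hence $r$ and $\tau$ agree in the two definitions, and $r\ge\sqrt{\|x^{\mathcal A}\|^2+\delta^2}$.

For undisclosed pairs, it follows that $|x_{ij}|<\alpha r\le\tau+\sigma$, so $|y_{ij}|\le\sigma$. In both definitions, then,

$$q_l\le1/10+\sigma/b\le1/8\qquad(l\ge I).$$

Consequently the terms with $i>I$ vanish in $H$ and in every $D_j$. The weights $\lambda_1,\dots,\lambda_I$ depend only on $q_0,\dots,q_{I-1}$, and $\lambda_I=\psi(q_{I-1})$. This proves the assertion for a rare label $j$ with $(I,j)\in\mathcal A$.

For label $0$, an undisclosed $y_{Ij}$ enters $D-\ell H$ only through the term

$$k^{-1/2}\psi(q_{I-1})\big([y_{Ij}]_\sigma-y_{Ij}\big),$$

which is zero. □

**Proof of Theorem 6.1.** Choose the orthonormal family $(e_{ij})$ uniformly at random. Generate $N$ scenarios in advance, independently of it.

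Start with $I=1$ and $\mathcal A=\emptyset$. When a rare label $j$ is drawn, update them as follows. If block $I$ already has $\lfloor k/10\rfloor$ disclosed pairs, disclose the whole block and increase $I$ by one. Then disclose $(I,j)$. Denote by $\mathcal A_s$ the set obtained after $s$ scenarios.

The expected number of rare scenarios is $Np=16N\delta\sqrt{\ln Q/n}$. For large $C_0$, Markov's inequality shows that the following holds with probability at least $3/4$.

- Under the first alternative in (iii), there are at most $Jk/20$ rare scenarios. Then $I\le J$ throughout, and the current label, if rare, satisfies $(I,j)\in\mathcal A$.
- Under the second alternative, there are at most $k/20$ rare scenarios. Then $I=1$ throughout, and every rare label drawn so far satisfies $(I,j)\in\mathcal A$.

In either case Proposition 6.3 applies to every scenario that the method may evaluate. Fix such a sequence of scenarios and the internal randomness of the method. The sets $\mathcal A_s$ are now fixed.

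Consider an auxiliary run in which evaluations made after exactly $s$ draws are answered using $g_{\mathcal A_s}$. Treat the output as a final query. The $l$-th query made after exactly $s$ draws, taken to be $0$ if there is none, is a function of the vectors indexed by $\mathcal A_s$.

Given these vectors, each undisclosed $e_{ij}$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. A coordinate of a uniform unit vector in $R^d$ has absolute value at least $\alpha$ with probability at most $2e^{-d\alpha^2/2}$ [3, Lemma 2.2]. So the probability that some query is not typical is at most

$$(N+1)(Q+1)Jk\cdot2e^{-n\alpha^2/4}\le(Q+1)^2nQ^{-4}\le\frac14.$$

Suppose all queries are typical. By Proposition 6.3, the functions $g$ and $g_{\mathcal A_s}$ agree in a neighbourhood of each query. By induction on the calls, the true run coincides with the auxiliary one. Its output satisfies $q_J(\hat x)\le1/8$, so $s_\delta(\hat x)\ge4\epsilon$ by Proposition 6.2.

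This happens with probability at least $(3/4)^2>1/2$. The same bound therefore holds for some fixed family $(e_{ij})$. □

The proof allows the simulator to reveal $\omega$ itself, and any measurable information determined by $g(\cdot,\omega)$ in an arbitrarily small neighbourhood of the query.

**Corollary 6.1** (Necessity of the factor $\sqrt m$). *For $n\ge m$, Theorem 6.1 holds with $m$ in place of $n$ in (ii) and (iii), and with a problem that also satisfies Assumption B with $\rho=1/\delta$.*

**Proof.** Use (23) in the first $m$ coordinates, with $\Lambda=R^m\times\{0\}$. The gradient of $c$ is $\mu/\delta$-Lipschitz. □

## Concluding remarks

Smoothing over a parameter can create false minima. Under Assumption B, a subspace of expected dimension $O(m/\epsilon^2)$ is enough to correct it, and nearly critical scenarios supply this subspace. The number of scenarios is then governed by $m$, which equals one for ruin probabilities with smooth or concave reserves. For arbitrary Lipschitz outcomes, Theorem 6.1 rules out a dimension-free bound on the number of calls.

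Some questions remain open. Under Assumption B, the dependence on $m$, $\delta$ and $\Delta$ is optimal for one-pass methods, up to a logarithmic factor, in the range of Corollary 6.1. There the power of $1/\epsilon$ is only located between 3 and 6. The lower bound does not cover $\delta<\epsilon\Delta$ or small dimensions, and we do not claim that it is sharp when scenarios are reused. Finally, the guarantees concern stationarity of the unconstrained problem (1), and say nothing about global optimality.
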